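# The Orthant Probability Governs the Computational Cost of Pareto Front Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed-confidence identification of the Pareto set of $K$ Gaussian arms with $d$ objectives and a known noise correlation matrix $\Sigma$. We ask how much computation is needed to approach the optimal sample complexity. The answer is governed by the probability $q$ that a noise vector is nonnegative in every coordinate. We give a learner that comes within a factor $1+\varepsilon$ of the optimal sample complexity in time $q^{-O(1/\varepsilon^2)}$, times a polynomial of fixed degree. This is polynomial in both $K$ and $d$ when the correlations are bounded below by a positive constant, or when the objectives are cumulative. Conversely, assume the non-uniform Exponential Time Hypothesis. Then for *every* polynomially conditioned $\Sigma$, any learner within any constant factor needs time exponential in $\log(1/q)$, up to logarithmic factors in the exponent. For classes of matrices closed under deleting objectives we obtain an exact dichotomy: either every factor $1+\varepsilon$ is attainable in polynomial time, or no constant factor is.

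## 1 INTRODUCTION

Pareto front identification is the multi-objective version of best arm identification. Algorithms based on gaps [2, 15] are fast, but do not attain the instance-dependent lower bound of Garivier and Kaufmann [11]. Track-and-Stop attains it, provided that one can compute the cheapest perturbation of the means that changes the Pareto set. This *transportation problem* is not convex. For independent Gaussian objectives, crepon, Garivier and Koolen [7] solve it in time $O(Kd^3p^d)$, where $p$ is the size of the Pareto set. They leave dependent coordinates for future work. They also ask whether further structure can remove the dimension from the exponent, or whether a lower bound prevents this.

We show that, at any fixed precision, the dependence between coordinates is what decides the second question. The relevant quantities are

$$q=\mathbb P(X\ge 0),\quad X\sim\mathcal N(0,\Sigma),\qquad\qquad h=\log(1/q).$$

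Thus $q\le 1/2$ is the probability that one sample of an arm dominates a second sample of the same arm. The number $h$ acts as an effective number of objectives. It equals $d\log 2$ for independent objectives, and $\log(d+1)$ when all correlations are $1/2$. We prove that the running time of near-optimal identification is essentially exponential in $h$. The upper bound makes no assumption on the means. The lower bound holds for each matrix separately and for all learners, whether or not they solve the transportation problem.

The closest work on correlated objectives is by Kone, Jourdan and Kaufmann [14]. Following [17], they replace the transportation problem by posterior sampling and obtain asymptotic optimality. Their stopping rule is calibrated with orthant-type Gaussian bounds and uses at least $1/\delta$ draws. We also use Gaussian draws, but our running time is polynomial in $\log(1/\delta)$. Das, Shukla and Basu [8] report a polynomial cost per round for a characteristic time defined through randomized policies and scalar projections, which is a different optimization problem from ours. Ararat and Tekin [1] and Xue et al. [23] study how the preference order affects the number of samples. Worst-case hardness has been used to separate computation from statistics for specially constructed classes in [4, 5]. We know of no earlier result relating the running time of identification to the orthant probability in both directions.

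### 1.1 Setting

Arm $k\in[K]$, with $K\ge2$, returns independent samples from $\mathcal N(\mu_k,\Sigma)$. The matrix $\Sigma$ is known and positive definite, and we rescale the objectives so that it has unit diagonal. Inequalities between vectors are coordinatewise. We write $\|x\|_M^2=x^\top Mx$ and

$$Q=\Sigma^{-1},\qquad \kappa=2d/\lambda_{\min}(\Sigma),\qquad \Sigma=GG^\top,$$

where $G$ is square. Its rows $g_1,\dots,g_d$ are unit vectors, and $\|Gz\|_Q=\|z\|$. In particular $|x^j|\le\|x\|_Q$ for every coordinate $j$.

Arm $l$ *dominates* arm $k$ if $\mu_l^j>\mu_k^j$ for all $j$. The Pareto set $p(\mu)$ is the set of undominated arms. Other conventions for ties do not affect the quantities below. A strategy with stopping time $\tau$ is *$\delta$-PAC* if, for every $\mu$, it stops with an answer other than $p(\mu)$ with probability at most $\delta$. For $w\in\mathbb R_+^K$ let

$$D_w(\mu,\lambda)=\sum_k\frac{w_k}2\|\mu_k-\lambda_k\|_Q^2,\qquad D_w(\mu)=\inf_{p(\lambda)\ne p(\mu)}D_w(\mu,\lambda),\qquad \frac1{T^*(\mu)}=\max_{w\in\triangle_K}D_w(\mu).$$

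We call $D_w(\mu)$ the transportation cost, and we call $\mu$ *regular* if $T^*(\mu)<\infty$. Every $\delta$-PAC strategy has $\mathbb E\tau\ge T^*(\mu)\,\mathrm{kl}(\delta,1-\delta)$ for $\delta<1/2$ [11]. This bound is equivalent to $T^*(\mu)\log(1/\delta)$ as $\delta\to0$.

A purely asymptotic guarantee allows a learner to spread an exponential computation over many rounds. We therefore also control the lower-order term. A learner is a randomized Turing machine that receives $K$ and $\delta$, and reads binary digits of $\Sigma$ and of the rewards on demand.

**Definition 1.** Let $\alpha,F,c\ge1$. An *$(\alpha,F)$-learner of degree $c$* for $\Sigma$ is a $\delta$-PAC learner whose program has length at most $F\kappa^c$ and which satisfies, on every regular $\mu$,

$$\mathbb E\tau\le\alpha T^*(\mu)\log(1/\delta)+F\Pi,\qquad \mathbb E[\text{total time}]\le F\,\Pi\log^c(e/\delta),$$

where $\Pi=\big(K\kappa(1+T^*(\mu))(1+\|\mu\|_\infty)\big)^c$.

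### 1.2 Main results

**Theorem 1 (Learning in time polynomial in $1/q$).** There are an absolute constant $C$ and a single algorithm which, given $\Sigma$, $q$ and $\varepsilon\in(0,1]$, is a $(1+\varepsilon,\,q^{-C/\varepsilon^2})$-learner of degree $C$. Its sample complexity satisfies the stronger bound

$$\mathbb E\tau\le(1+\varepsilon)T^*\log\frac1\delta+\frac{CK}{\varepsilon^2}(1+T^*)\Big(Kh+\log\frac{2+T^*}{\varepsilon}\Big).$$

Any positive lower bound on $q$ may be used in place of $q$. The dimension enters the remainder only through $h$.

**Theorem 2 (Hardness for every correlation matrix).** For all $\alpha,c\ge1$ there is a constant $C$ with the following property. Suppose that $\Sigma$ admits an $(\alpha,F)$-learner of degree $c$. Then 3-SAT with $n$ clauses has circuits of size $(F\kappa)^C$ for every $n\ge C$ such that $n\log^Cn\le h/\log\kappa$.

By *ETH* we mean the non-uniform Exponential Time Hypothesis in the following form: for some $a>0$ and all large $n$, 3-SAT with $n$ clauses requires circuits of size $2^{an}$. Fix $\alpha>1$ and a large enough degree. Under ETH, as $h/\log\kappa\to\infty$, the best possible $F$ satisfies

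$$\Big(\frac h{\log\kappa}\Big)^{1-o(1)}-\log\kappa\ \le\ \log F\ \le\ O(h).$$

**Corollary 3 (Classification).** Assume ETH. Let $\mathcal C$ be a class of correlation matrices with $\kappa\le(2d)^{O(1)}$, and consider learners of bounded degree.

1. Some constant ratio is attainable on $\mathcal C$ with $F$ quasi-polynomial in $d$ if and only if $1/q$ is quasi-polynomially bounded. In that case every ratio $1+\varepsilon$ is attainable in this way.
2. If $h=d^{\beta+o(1)}$ on $\mathcal C$ with $\beta>0$, the best $F$ is $\exp(d^{\beta+o(1)})$ for every fixed ratio $\alpha>1$.
3. Suppose that $\mathcal C$ is closed under principal submatrices. If $q\ge(2d)^{-O(1)}$ on $\mathcal C$, every ratio $1+\varepsilon$ is attainable with polynomial $F$. Otherwise, every constant ratio requires $F\ge\exp(d^{1-o(1)})$ along a sequence of matrices in $\mathcal C$ with $d\to\infty$.

Section 2 reduces learning to the transportation problem, and Section 3 solves that problem approximately. Section 4 proves Theorem 2 and Corollary 3. Section 5 gives examples.

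## 2 FROM THE TRANSPORTATION COST TO A LEARNER

We start from the decomposition in [7, Lemma 1], restated for closed sets. For nonempty $P\subseteq[K]$, let $A_P$ be the closure of $\{\lambda:p(\lambda)\ne P\}$.

**Lemma 1 (Pieces of the alternative, after [7]).** $A_P$ is the union of

- the *removal* pieces $\{\lambda_k\le\lambda_l\}$, for distinct $k,l\in P$;
- the *addition* pieces $\{\text{no arm of }P\text{ dominates }k_0\text{ in }\lambda\}$, for $k_0\notin P$.

*Proof.* The union is closed. Outside it, the arms of $P$ are incomparable and every other arm is dominated by one of them, so $p(\lambda)=P$. In a removal piece, lowering $\lambda_k$ slightly makes $k$ dominated. In an addition piece $p(\lambda)\neq P$, since every dominated arm is dominated by a Pareto optimal arm. ∎

Each piece is monotone in each arm. This suggests measuring a vector by the cheapest vector above it:

$$\phi(x)=\min\{\|y\|_Q:y\ge x\},\qquad x^\uparrow=\text{the minimizer}.$$

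Both are computed by a convex quadratic program. The function $\phi$ is subadditive, positively homogeneous and at most $\|\cdot\|_Q$. It is also the $Q$-distance to the negative orthant.

Maurey's inequality [19] states that $\mathbb E\,e^{\mathrm{dist}(Z,A)^2/4}\le1/\mathbb P(Z\in A)$ for a standard Gaussian vector $Z$ and a Borel set $A$. For $X\sim\mathcal N(0,\Sigma)$ it gives

$$\mathbb E\,e^{\phi(X)^2/4}\le1/q.\tag{1}$$

A similar link between the size of a cone and the volume of its polar appears in [6]. Define the seminorm

$$|v|_w^2=\sum_k\frac{w_k}2\max\{\phi(v_k),\phi(-v_k)\}^2,$$

and let $\mathrm{dist}_w(\mu,A)=\inf_{\lambda\in A}D_w(\mu,\lambda)^{1/2}$.

**Lemma 2 (Stability).** For all $\mu,\mu',P$ and $w$,

$$\mathrm{dist}_w(\mu',A_P)\le\mathrm{dist}_w(\mu,A_P)+|\mu-\mu'|_w.$$

Consequently $|T^*(\mu)^{-1/2}-T^*(\mu')^{-1/2}|\le|\mu-\mu'|_{\mathbf 1}$.

*Proof.* Let $\lambda$ lie in a piece. If the piece is closed upwards in arm $k$, put $y_k=(\mu_k-\mu'_k)^\uparrow$. Otherwise it is closed downwards in arm $k$, and we put $y_k=-(\mu_k'-\mu_k)^\uparrow$. Then $\lambda'=\mu'+(\lambda-\mu)+y$ lies in the same piece, and the triangle inequality gives the first claim. For the second, use $T^*(\mu)^{-1/2}=\max_{w\in\triangle_K}\max_P\mathrm{dist}_w(\mu,A_P)$ and $|\cdot|_w\le|\cdot|_{\mathbf 1}$. ∎

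The next section proves the following result.

**Proposition 1 (Approximate transportation).** Given a regular $\mu$, weights $w>0$ and $\varepsilon,\xi\in(0,1]$, a randomized algorithm returns $\lambda\in A_{p(\mu)}$ in time

$$q^{-O(1/\varepsilon^2)}\,K\,|p(\mu)|\,\kappa^{O(1)}\log(e/\xi).$$

With probability at least $1-\xi$, it satisfies $D_w(\mu,\lambda)\le(1+\varepsilon)D_w(\mu)$.

The passage from Proposition 1 to Theorem 1 uses two established ideas. Multiplicative weights [10] turn approximate minimizers into a nearly optimal allocation. A guess-and-verify scheme, as in [12], applies this allocation to a pilot estimate and checks the estimate on fresh samples. Measuring all errors in $|\cdot|_w$ is what puts $h$ in place of $d$ in the remainder. Appendix A gives the proof. We count real arithmetic operations until Appendix A.3, which treats rounding.

## 3 APPROXIMATING THE TRANSPORTATION COST

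Let $P=p(\mu)$. We treat each piece of Lemma 1 and return the cheapest candidate.

### 3.1 Removal pieces

Let $y$ be the displacement of arm $l$ minus that of arm $k$. The constraint $\lambda_k\le\lambda_l$ reads $y\ge\mu_k-\mu_l$. For a given $y$, it is optimal to move $l$ by $w_ky/(w_k+w_l)$ and $k$ by $-w_ly/(w_k+w_l)$. The cost of the piece is therefore

$$\frac12\,\frac{w_kw_l}{w_k+w_l}\,\phi(\mu_k-\mu_l)^2.$$

### 3.2 Addition pieces

Fix $k_0\notin P$, written $0$ in subscripts, and move this arm by $x$. Each $k\in P$ must then be no higher than it in some coordinate. The shortest vector whose $j$-th coordinate is $-u$ is $-u\Sigma e_j$, of $Q$-norm $|u|$. As in [7], the cost of the piece is the minimum $f^*$ of

$$f(x)=\frac{w_0}2\|x\|_Q^2+\sum_{k\in P}\frac{w_k}2\min_j\big(\mu_k^j-\mu_0^j-x^j\big)_+^2.$$

The sum is nonincreasing in $x$. So we need not find a point close to a minimizer. It suffices to find a point *above* a minimizer that is not much longer. A random vector does this with a probability that depends only on $q$ and the precision.

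**Lemma 3 (Random domination).** Let $\varepsilon\in(0,1]$, $t=\sqrt{12h}/\varepsilon$ and $Y=X^\uparrow/t$, where $X\sim\mathcal N(0,\Sigma)$. For every $x$ with $\|x\|_Q\le1$,

$$\mathbb P\big(Y\ge x\text{ and }\|Y\|_Q\le1+\varepsilon\big)\ge q^{16/\varepsilon^2}.$$

*Proof.* Let $A=\{z\ge0:\phi(z)\le\sqrt{12h}\}$. By (1), $\mathbb P(\phi(X)>\sqrt{12h})\le q^2$. Hence $\mathbb P(X\in A)\ge q-q^2\ge q^2$.

If $X\in tx+A$, then $Y\ge X/t\ge x$, and $\|Y\|_Q=\phi(X)/t\le1+\varepsilon$ by subadditivity. The likelihood ratio of $X+tx$ with respect to $X$ has second moment $e^{t^2\|x\|_Q^2}\le e^{t^2}$. By Cauchy–Schwarz,

$$\mathbb P(X\in A)^2\le e^{t^2}\,\mathbb P(X\in tx+A).$$

Thus $\mathbb P(X\in tx+A)\ge q^{4+12/\varepsilon^2}$. ∎

*Proof of Proposition 1.* Let $x^*$ minimize $f$, and let $R^*=\|x^*\|_Q$. Compute $f_1=\min_{u\ge0}f(u\mathbf 1)$. This is a convex piecewise quadratic problem in one variable, solved by median search on its breakpoints. Since $x^*\le R^*\mathbf 1$ and $\|\mathbf 1\|_Q^2\le\kappa$, we have $f^*\le f_1\le\kappa f^*$.

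Put $R_1=\sqrt{2f_1/w_0}\ge R^*$ and $\Delta=\varepsilon R_1/\sqrt\kappa\le\varepsilon\sqrt{2f^*/w_0}$. Draw $\lceil q^{-16/\varepsilon^2}\log(e/\xi)\rceil$ independent copies of $Y$. Evaluate $f(RY)$ for each copy and each positive multiple $R\le R_1+\Delta$ of $\Delta$.

One of these radii lies in $(R^*,R^*+\Delta]$. Apply Lemma 3 to $x^*/R$ for this radius. With probability at least $1-\xi$, some copy has $RY\ge x^*$ and $\|RY\|_Q\le(1+\varepsilon)R$. For that copy,

$$f(RY)\le(1+\varepsilon)^2\Big(f^*+\frac{w_0}2(2R^*\Delta+\Delta^2)\Big)\le(1+\varepsilon)^4f^*.$$

Success is needed only for the cheapest piece. Dividing $\varepsilon$ by a constant completes the proof. ∎

## 4 HARDNESS FOR EVERY CORRELATION MATRIX

We must extract a hard problem from the sole fact that $q$ is small. We cannot look for nearly independent objectives: Section 5 has an example with exponentially small $q$ in which every correlation is $\pm1/2$. Instead, we find a large set of objectives, each with its own scale. Raising most of a sparse random subset of them is cheap, while raising nearly all of them is expensive.

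### 4.1 Extracting a core

Let $\theta=10^{-4}$.

**Definition 2.** A *core* is a nonempty set $J\subseteq[d]$ with positive scales $(s_j)_{j\in J}$ such that, setting

$$a_j=\frac{g_j}{s_j},\qquad H=I+\sum_{j\in J}a_ja_j^\top,\qquad\sigma_j=a_j^\top H^{-1}a_j,\qquad x=\sum_{j\in J}\sigma_ja_j,$$

we have $\sigma_j\ge\theta$ and $\langle a_j,x\rangle=1$ for all $j\in J$. Its *size* is $r=|J|$.

The definition depends only on the submatrix $\Sigma_J$. Since $\sigma_j\le1$, we have

$$\theta r\le\|x\|^2=\sum_{j\in J}\sigma_j\le r,\qquad \theta/\sqrt\kappa\le s_j\le\sqrt r.\tag{2}$$

The bounds on $s_j$ follow from $s_j=\langle g_j,x\rangle$ and $\|x\|^2\ge\lambda_{\min}(\Sigma)\,\sigma_j^2/s_j^2$.

**Lemma 4 (Large cores exist).** Every $\Sigma$ has a core of size $r\ge h/(C_0\log\kappa)$, where $C_0$ is an absolute constant.

The proof, in Appendix B, uses a regularized form of Vaidya's volumetric barrier [22].

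### 4.2 Cheap and expensive moves

Fix a core and write $t_j(z)=\langle a_j,z\rangle$. The displacement $Gz$ has $Q$-norm $\|z\|$ and changes objective $j$ by $s_jt_j(z)$. Let $B=300$ and $\eta=\theta/(4B+8)$.

**Lemma 5 (Raising nearly everything is expensive).** Suppose that $t_j(z)\ge-B-1$ for all $j\in J$, and that $t_j(z)\ge1/2$ for all but at most $\eta r$ indices. Then $\|z\|^2\ge\theta r/16$.

*Proof.* By (2),

$$\langle x,z\rangle=\sum_j\sigma_jt_j(z)\ge\tfrac12\|x\|^2-(B+2)\eta r\ge\tfrac14\|x\|^2.$$

Hence $\|z\|\ge\|x\|/4$. ∎

The next proof freezes constraints as they become tight, a device from discrepancy theory (see [18]).

**Lemma 6 (Raising a random sample is cheap).** Let $j_1,\dots,j_m$ be independent and uniform on $J$. There is a procedure that reads them in order, declares some steps failed, and outputs $z$ such that:

- $\|z\|^2\le8m/\theta$, and $t_j(z)\ge-B$ for all $j\in J$;
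- $t_{j_i}(z)\ge1$ unless step $i$ failed;
- given the past, each step fails with probability at most $18m/(\theta^2r)$.

*Proof.* Let $u_j=H^{-1/2}a_j$. Then $\theta\le\|u_j\|^2\le1$ and $\sum_ju_ju_j^\top\preceq I$. We construct $y$ and output $z=H^{-1/2}y$, so that $\|z\|\le\|y\|$ and $t_j(z)=\langle u_j,y\rangle$.

Start with $y=0$ and no frozen index. Let $V$ be the span of the frozen vectors $u_l$. On reading $j$, let $v$ be the projection of $u_j$ on $V^\perp$. If $\|v\|^2<\theta/2$, the step fails and nothing changes. Otherwise add $2v/\|v\|^2$ to $y$. Then freeze $j$ and every $l$ with $\langle u_l,y\rangle<-1$.

The value $\langle u_l,y\rangle$ of a frozen index never changes, and the value of an unfrozen index is at least $-1$. In a successful step, $j$ was unfrozen and its value increases by $2$, so it ends at $1$ or more.

We always have $y\in V$, so the increments are orthogonal. Each has squared norm at most $8/\theta$. Thus $\|y\|^2\le8m/\theta$, and no value falls below $-1-\sqrt{8/\theta}\ge-B$.

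At most $\sum_l\langle u_l,y\rangle^2\le\|y\|^2$ values are below $-1$, so $\dim V\le9m/\theta$. A failure requires the projection of $u_j$ on $V$ to have squared norm above $\theta/2$. Summed over $J$, these squared norms total at most $\dim V$. Markov's inequality gives the last claim. ∎

### 4.3 Encoding a formula

We prove the following statement. With Lemma 4, it implies Theorem 2 after enlarging $C$.

**Proposition 2 (Cores are hard).** Theorem 2 holds with $h/\log\kappa$ replaced by the size $r$ of any core of $\Sigma$.

A *label cover* instance is a graph, a label set $\mathcal A$, and a set of allowed label pairs for each edge. We use the theorem of Bafna, Minzer and Vyas [3, Theorem 1.2]. For every $\zeta>0$, it gives a polynomial-time reduction from 3-SAT formulas of size $n$ to label cover instances of size $n\log^{O_\zeta(1)}n$ with $|\mathcal A|=O_\zeta(1)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $\zeta$ of them.

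Say that lists $L_v\subseteq\mathcal A$ *cover* an edge $uv$ if $L_u\times L_v$ contains an allowed pair. The following consequence is the standard Min-Rep form of the problem [16].

**Lemma 7 (List version).** For every constant $\ell$, a formula with $n$ clauses reduces in polynomial time to an instance with $N\le n\log^{O(1)}n$ vertices and $|\mathcal A|=O(1)$. If the formula is satisfiable, one label per vertex covers all edges. Otherwise, covering all edges requires $\sum_v|L_v|\ge\ell N$.

*Proof.* Take $\zeta<1/(8\ell^2)$, and let $E$ be the edge set. Replace each vertex by as many copies as its degree, and each edge by all edges between the copies of its endpoints. Then $N=2|E|$, and the satisfiable case is clear.

Suppose that covering lists have total size less than $\ell N$. Give each original vertex the shortest list among its copies. Then $\sum_{uv\in E}(|L_u|+|L_v|)<2\ell|E|$, so at least half of the edges have $|L_u||L_v|\le4\ell^2$. Uniform labels from the lists satisfy a fraction at least $1/(8\ell^2)$ of the edges in expectation. Hence the formula is satisfiable. ∎

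Set

$$\gamma=\min\Big\{\frac{\eta\theta^2}{72},\frac{\theta^2}{10^5\alpha}\Big\},\qquad\ell=\Big\lceil\frac{32}{\eta\gamma}\Big\rceil,\qquad b=\Big\lceil\frac{12}\eta\log(100r)\Big\rceil.$$

If $C$ is large enough, the instance of Lemma 7 has at most $\gamma r/b$ vertices, and $b\ge|\mathcal A|$. Taking disjoint copies preserves both of its properties. We may thus assume that $m=Nb$ lies in $[\gamma r/2,\gamma r]$.

For each pair (vertex, label), draw a *block* of $b$ independent uniform elements of $J$. A set $U\subseteq J$ *selects* the pair if at most $\eta b/2$ entries of its block lie outside $U$. Call $U$ *satisfying* if the selected labels cover all edges.

For one edge, this is a monotone condition on at most $2|\mathcal A|b=O(\log r)$ elements of $J$. Its truth table turns it into a conjunction of $r^{O(1)}$ clauses of the form "$U$ meets $S$". So we can compute a family $\mathcal S$ of $r^{O(1)}$ subsets of $J$ such that $U$ is satisfying exactly when it meets all of them. The family is nonempty, because $U=\varnothing$ selects nothing.

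**Lemma 8 (The gap).** Each of the following holds with probability at least $0.99$ over the blocks.

(a) If the formula is satisfiable, there is $z$ with $\|z\|^2\le8\gamma r/\theta$ and all $t_j(z)\ge-B$, such that $\{j:t_j(z)\ge1\}$ is satisfying.

(b) If the formula is unsatisfiable, every satisfying set omits at most $\eta r$ elements of $J$.

*Proof.* (a) Fix a satisfying labeling, and feed its $N$ blocks to Lemma 6. Each step fails with conditional probability at most $18\gamma/\theta^2\le\eta/4$. By the Chernoff bound, a block has more than $\eta b/2$ failures with probability at most $e^{-\eta b/12}\le1/(100r)$. A union bound over the $N\le r$ blocks concludes.

(b) Fix $U$ omitting more than $\eta r$ elements. It selects the pairs independently, each with probability at most $e^{-\eta b/8}$. To be satisfying it must select at least $\ell N$ pairs. This has probability at most

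$$2^{|\mathcal A|N}e^{-\eta b\ell N/8}\le2^re^{-2r}.$$

The sum over the at most $2^r$ sets $U$ is below $0.01$ for large $r$. ∎

### 4.4 Constructing the bandit

We create two kinds of *guard* arms.

- For each $S\in\mathcal S$, a guard has mean $s_j$ in each coordinate $j\in S$, and $2\sqrt r$ elsewhere.
- For each $j\in J$, a guard has mean $-Bs_j$ in coordinate $j$, and $2\sqrt r$ elsewhere.

Call these values *nominal*. Number the guards $1,\dots,K_0$. Put $s=\min_js_j$ and $\omega=s/(2K_0+2)$, and subtract $k\omega\mathbf 1$ from guard $k$. Distinct nominal values in one coordinate differ by at least $s$. So any two guards now differ by at least $\omega$ in every coordinate.

Finally, add $K_1=\lceil\theta rK_0/(4\omega^2)\rceil$ *null* arms of mean $0$. Every guard of the first kind dominates them. Call this model $\mu$, and put $T_0=64K_1/(\theta r)$. By (2), the numbers $K$, $\|\mu\|_\infty$, $T_0$ and $1/T_0$ are all at most $\kappa^{O(1)}$.

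**Lemma 9 (Cost of changing the front).** Under the conclusion of Lemma 8(a), any one null arm can be made Pareto optimal by moving it alone, by a vector of squared $Q$-norm at most $8\gamma r/\theta$. Under the conclusion of Lemma 8(b), $T^*(\mu)\le T_0$.

*Proof.* In case (a), move the arm to $Gz$. It is at least as high as each guard in some coordinate, so no guard dominates it. By transitivity, no null arm does either.

In case (b), give weight $8/\omega^2$ to each guard and weight $32/(\theta r)$ to each null arm. The total weight is at most $T_0$. It therefore suffices to show that $D_w(\mu,\lambda)\ge1$ whenever $p(\lambda)\ne p(\mu)$.

Suppose that $p(\lambda)\ne p(\mu)$ and $D_w(\mu,\lambda)<1$. Each coordinate of each guard has moved by less than $\omega/2$. So all comparisons between guards are unchanged, and each guard coordinate is at least its nominal value minus $s/2$. Since the Pareto set has changed, some null arm is no longer dominated by any guard. Write its new mean as $Gz$. Then $\|z\|^2<\theta r/16$.

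All coordinates of $Gz$ are below $\sqrt r$, so this arm cannot match a guard in a coordinate of nominal value $2\sqrt r$. The guards of the second kind then force $t_j(z)\ge-B-1/2$ for all $j\in J$. The guards of the first kind force $\{j:t_j(z)\ge1/2\}$ to be satisfying. Lemmas 8(b) and 5 give $\|z\|^2\ge\theta r/16$, a contradiction. ∎

### 4.5 Running the learner

*Proof of Proposition 2.* Let $\Pi_0$ be the quantity $\Pi$ of Definition 1 with $T_0$ in place of $T^*$. Choose $\delta$ so that $L=\log(1/\delta)$ satisfies $L\ge4$, $T_0L\ge F\Pi_0$ and $L\le(F\kappa)^{O(1)}$. Simulate the learner on $\mu$ for at most $M=20\alpha T_0L$ pulls and $10F\Pi_0(L+1)^c$ steps. Answer "unsatisfiable" if it stops within both budgets.

In case (b), $\mathbb E\tau\le2\alpha T_0L$. By Markov's inequality, applied to both budgets, the learner stops in time with probability at least $0.8$.

In case (a), suppose that $\mathbb P_\mu(\tau\le M)\ge1/2$. Some null arm is pulled at most $M/K_1$ times in expectation during the first $M$ rounds. Move it as in Lemma 9 to obtain $\lambda$. The event that the learner answers $p(\mu)$ within $M$ pulls has probability at least $1/2-\delta$ under $\mu$, and at most $\delta$ under $\lambda$. The chain rule and data processing for the Kullback–Leibler divergence [13, Lemma 1] give

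$$\frac L4\le\Big(\frac12-\delta\Big)L-\log2\le\frac M{K_1}\cdot\frac{4\gamma r}\theta=\frac{5120\,\alpha\gamma}{\theta^2}L<\frac L4.$$

This is a contradiction, so $\mathbb P_\mu(\tau\le M)<1/2$.

Our procedure thus answers "unsatisfiable" with probability at least $0.79$ on unsatisfiable formulas, and at most $0.51$ on satisfiable ones. It needs $(F\kappa)^{O(1)}$ bits of advice: the learner's program, the core, and enough digits of $\Sigma$ and of the scales. The digits of the rewards that the learner reads can be simulated within total variation $0.01$ in time $(F\kappa)^{O(1)}$. Amplifying the success probability and fixing the random bits gives the required circuits. ∎

With the weights in Lemma 9, the transportation cost is at least $1$ in case (b) and at most $128\gamma/\theta^2<1/\alpha$ in case (a). So the same hardness holds for approximating the transportation cost within any constant factor.

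*Proof of Corollary 3.* Items 1 and 2 and the first half of item 3 follow directly from Theorems 1 and 2.

Suppose now that $h/\log(2d)$ is unbounded on a class closed under principal submatrices. By Lemma 4, the class has cores $J$ of unbounded size. Each $\Sigma_J$ belongs to the class and has a core made of all its objectives. Proposition 2 and ETH give $\log(F\kappa)\ge d^{1-o(1)}$ for these matrices, while $\log\kappa=O(\log d)$. ∎

## 5 EXAMPLES

Two simple estimates cover many cases.

First, suppose that all correlations are at least $\rho>0$. Slepian's inequality [20] bounds $q$ below by its value for $X^j=\sqrt\rho Z_0+\sqrt{1-\rho}Z_j$, where the $Z_j$ are independent standard Gaussians. Requiring $\sqrt\rho Z_0\ge\sqrt{2\log(2d)}$ gives $h=O(\rho^{-1}\log(2d))$.

Second, $\phi(X)^2\ge\|X_+\|^2/\lambda_{\max}(\Sigma)$. Applying Jensen's inequality to (1) gives $h\ge d/(8\lambda_{\max}(\Sigma))$.

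The table lists the best $F$ for any fixed ratio $\alpha>1$. Lower bounds assume ETH.

| Noise correlation | $h$ | Best $F$ |
|---|---|---|
| all $\Sigma_{ij}\ge\rho$, with $\rho>0$ fixed | $O(\log d)$ | polynomial |
| cumulative objectives, $\Sigma_{ij}=\min(i,j)/\sqrt{ij}$ | $\frac12\log d+O(1)$ | polynomial |
| $\Sigma_{ij}=(1+\lvert i-j\rvert)^{-\beta}$, with $0<\beta<1$ | $d^{\beta+o(1)}$ | $\exp(d^{\beta+o(1)})$ |
| $\Sigma_{ij}=\rho^{\lvert i-j\rvert}$, with $0\le\rho<1$ fixed | $\Theta(d)$ | $\exp(d^{1+o(1)})$ |
| two equal groups, $1/2$ within and $-1/2$ across | $\Theta(d)$ | $\exp(d^{1+o(1)})$ |

The second row describes the total reward at each of $d$ horizons. It uses Sparre Andersen's formula $q=4^{-d}\binom{2d}d$ [21].

The third row follows from the two estimates above; see [9] for sharper asymptotics. Its smallest eigenvalue is bounded below by Pólya's criterion, since the correlation sequence stays convex when its first term is slightly lowered. The fourth row has eigenvalues bounded above and below, and $q\ge2^{-d}$ by Slepian's inequality.

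In the last row, conditioning on the common factor gives $q=\int_0^1(u(1-u))^{d/2}\,du$. This matrix has the same eigenvalues as the one with all correlations $1/2$, for which $q=1/(d+1)$. So the dimension and the spectrum together do not determine the running time.

The factor $\log\kappa$ in our lower bound on the transportation problem is necessary. Take $r$ independent groups of $r$ objectives, with correlation $1/2$ inside each group. Then $h=r\log(r+1)$ and $h/\log\kappa=\Theta(r)$. Every vector lies below one that is constant on each group and has at most twice its squared $Q$-norm. Such vectors form a copy of the independent model in dimension $r$. Searching among them with Lemma 3 gives a 3-approximation in time $2^{O(r)}$ times a polynomial.

## 6 CONCLUSION

For Gaussian arms with a known, polynomially conditioned covariance, the orthant probability determines the exponent of the running time of near-optimal Pareto front identification, up to logarithmic factors. Some natural correlation structures remove the exponential dependence on the number of objectives. Under ETH, only those with a large orthant probability can do so.

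Our results concern a fixed precision $\varepsilon$, and the constants in the exponent are too large for direct use. For classes that are not closed under submatrices, we do not decide polynomial-time solvability when $h$ lies between $\log d$ and $(\log d)^{2+o(1)}$. Unknown covariances and non-parametric rewards also remain to be treated.

## References

[1] Ç. Ararat and C. Tekin. Vector optimization with stochastic bandit feedback. AISTATS, 2023.

[2] P. Auer, C.-K. Chiang, R. Ortner and M. Drugan. Pareto front identification from stochastic bandit feedback. AISTATS, 2016.

[3] M. Bafna, D. Minzer and N. Vyas, with an appendix by Z. Yun. Quasi-linear size PCPs with small soundness from HDX. arXiv:2407.12762.

[4] G. Blanc, C. Koch, C. Strassle and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222.

[5] N. Brukhim, A. Pacchiano, M. Dudík and R. Schapire. On the hardness of bandit learning. arXiv:2506.14746.

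[6] V. Chandrasekaran and M. I. Jordan. Computational and statistical tradeoffs via convex relaxation. PNAS, 2013.

[7] é. crepon, A. Garivier and W. M. Koolen. Sequential learning of the Pareto front for multi-objective bandits. AISTATS, 2024. arXiv:2501.17513.

[8] U. Das, A. Shukla and D. Basu. FraPPE: fast and efficient preference-based pure exploration. arXiv:2508.16487.

[9] A. Dembo and S. Mukherjee. Persistence of Gaussian processes: non-summable correlations. Probab. Theory Related Fields, 2017.

[10] N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. SIAM J. Comput., 2007.

[11] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.

[12] Z. Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.

[13] E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.

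[14] C. Kone, M. Jourdan and E. Kaufmann. Pareto set identification with posterior sampling. AISTATS, 2025.

[15] C. Kone, E. Kaufmann and L. Richert. Adaptive algorithms for relaxed Pareto set identification. NeurIPS, 2023.

[16] G. Kortsarz. On the hardness of approximating spanners. Algorithmica, 2001.

[17] Z. Li, K. Jamieson and L. Jain. Optimal exploration is no harder than Thompson sampling. arXiv:2310.06069.

[18] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. SIAM J. Comput., 2015.

[19] B. Maurey. Some deviation inequalities. Geom. Funct. Anal., 1991.

[20] D. Slepian. The one-sided barrier problem for Gaussian noise. Bell Syst. Tech. J., 1962.

[21] E. Sparre Andersen. On the fluctuations of sums of random variables II. Math. Scand., 1954.

[22] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. Math. Program., 1996.

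[23] B. Xue, J. Cheng, Y. Wan and S. Qiu. When more objectives make identification easier: the role of preferences and feedback. arXiv:2610.18577.

## A Proof of Theorem 1: Planning and verification

### A.1 Computing an allocation

**Lemma 10 (Planning).** Let $\mu$ be regular and $\varepsilon\le1$. With $O(\varepsilon^{-2}K\log K)$ calls to Proposition 1 at precision $\varepsilon/8$, one can compute $w\in\triangle_K$ and $\underline D>0$ such that, if all calls succeed,

$$\underline D\le D_w(\mu)\le1/T^*(\mu)\le(1+\varepsilon)\underline D.$$

*Proof.* We follow [10]. Let $\nu=\varepsilon/8$, and start with $z=0\in\mathbb R^K$. In round $t$, call Proposition 1 with the probability vector $w_k^t\propto(1+\nu)^{z_k}$, obtaining $\lambda$. Put $c_k^t=\frac12\|\mu_k-\lambda_k\|_Q^2$ and $\gamma_t=1/\|c^t\|_\infty$, and add $\gamma_tc^t$ to $z$. Stop when $\|z\|_\infty\ge\nu^{-2}\log K$. Each round increases $\|z\|_1$ by at least $1$, which bounds the number of calls.

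Let $v=\max_t\langle w^t,c^t\rangle$ and $\Gamma=\sum_t\gamma_t$. Round $t$ multiplies $\sum_k(1+\nu)^{z_k}$ by at most $1+\nu\gamma_tv$. Hence

$$\|z\|_\infty\log(1+\nu)\le\log K+\nu\Gamma v,$$

which gives $\Gamma v\ge(1-2\nu)\|z\|_\infty$. An optimal allocation $w^*$ has $\langle w^*,c^t\rangle\ge1/T^*$ for all $t$, so $\|z\|_\infty\ge\Gamma/T^*$. Thus $v\ge(1-2\nu)/T^*$. Return the $w^t$ attaining $v$, and $\underline D=v/(1+\nu)$. ∎

### A.2 The learner

Assume $\varepsilon\le1/4$. Put $L=\log(e/\delta)$ and

$$\xi_i=\frac{8^{-i}}L,\qquad\beta_i=4Kh+2\log\frac1{\xi_i},\qquad\Lambda_i=\frac{\log(2^{i+1}/\delta)}{(1-2\varepsilon)^2}+\frac{\beta_i}{\varepsilon^2}.$$

Phase $i=1,2,\dots$ uses fresh samples in each step.

1. Pull each arm $2^i$ times. The empirical means $\hat\mu$ are almost surely regular.
2. Apply Lemma 10 to $\hat\mu$, with total failure probability at most $\min\{\xi_i,\delta2^{-i-1}\}$. If $\beta_i2^{-i}>\varepsilon^2\underline D$, go to the next phase.
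3. Put $n=\Lambda_iw/\underline D$. Pull each arm $k$ a further $\lceil n_k\rceil$ times, obtaining empirical means $\bar\mu$. If $|\bar\mu-\hat\mu|_n\le2\varepsilon\sqrt{\Lambda_i}$, stop and answer $p(\hat\mu)$.

**Correctness.** Condition on steps 1 and 2. Suppose that planning succeeded and that $P=p(\hat\mu)\ne p(\mu)$. Then $\mu\in A_P$ and $\mathrm{dist}_n(\hat\mu,A_P)\ge\sqrt{\Lambda_i}$. By Lemma 2, every accepted $\bar\mu$ has $D_n(\bar\mu,\mu)\ge(1-2\varepsilon)^2\Lambda_i$.

The vector $(\sqrt{n_k}\,G^{-1}(\bar\mu_k-\mu_k))_k$ is a centered Gaussian with covariance at most $I$. Acceptance places it in a convex set at distance at least $(1-2\varepsilon)\sqrt{2\Lambda_i}$ from the origin, and hence in a half-space at that distance. This has probability at most $e^{-(1-2\varepsilon)^2\Lambda_i}\le\delta2^{-i-1}$. Adding the planning failures and summing over $i$ bounds the error probability by $\delta$.

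**Good phases.** Call phase $i$ *good* if planning succeeds, $|\hat\mu-\mu|_{\mathbf 1}^2\le\beta_i2^{-i}$, and, when step 3 is run, $|\bar\mu-\mu|_n^2\le\beta_i$. For $K$ independent noise vectors $X=(X_k)$, inequality (1) gives

$$\mathbb E\,e^{|X|_{\mathbf 1}^2/2}\le(2/q)^K\le e^{2Kh}.$$

So, given the past, phase $i$ fails to be good with probability at most $3\xi_i$.

Suppose that a good phase reaches step 3. Then $|\hat\mu-\mu|_{\mathbf 1}\le\varepsilon\sqrt{\underline D}$. Both $|\hat\mu-\mu|_n$ and $|\bar\mu-\mu|_n$ are therefore at most $\varepsilon\sqrt{\Lambda_i}$, and the learner stops. Lemmas 2 and 10 also give $T^*(\mu)^{-1/2}\le(1+2\varepsilon)\sqrt{\underline D}$. So step 3 uses at most $K+(1+2\varepsilon)^2T^*\Lambda_i$ pulls.

The sequence $\beta_i2^{-i}$ is nonincreasing. Let $i^*$ be the first index at which it is at most $\varepsilon^2/(8T^*)$. In a good phase $i\ge i^*$, Lemma 2 gives $T^*(\hat\mu)\le4T^*$. Then $\underline D\ge1/(8T^*)$, so step 3 is reached and the learner stops. By minimality of $i^*$,

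$$2^{i^*}\le2+\frac{16T^*\beta_{i^*}}{\varepsilon^2},\qquad\text{and hence}\qquad i^*\le\beta_{i^*}=O\Big(Kh+\log\frac{(2+T^*)L}\varepsilon\Big).$$

**Sample complexity.** Step 3 is run only if $1/\underline D\le2^i$. So phase $i$ always uses at most $2^i(2K+\Lambda_i)$ pulls. A phase $i>i^*$ is reached with probability at most $3\xi_{i-1}$. The phases that are not good, together with those after $i^*$, therefore contribute

$$O\Big(\sum_i\xi_i2^i(K+\Lambda_i)\Big)=O(Kh/\varepsilon^2)$$

pulls in expectation. Among the remaining phases, at most one reaches step 3. Thus

$$\mathbb E\tau\le(1+2\varepsilon)^2T^*\Lambda_{i^*}+K2^{i^*+1}+O(Kh/\varepsilon^2).$$

Apart from the leading term $(1+O(\varepsilon))T^*\log(1/\delta)$, the only dependence on $\delta$ is a term $AT^*\log L$ with $A=O(K/\varepsilon^2)$. We absorb it using $A\log L\le\varepsilon L+A\log(A/\varepsilon)$. Dividing $\varepsilon$ by a constant gives the stated bound.

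**Running time.** Besides reading its samples, phase $i$ takes time $q^{-O(1/\varepsilon^2)}\,\mathrm{poly}(K,\kappa,L,i)$. The number of phases has a geometric tail beyond $i^*$, which gives the bound on the expected time.

### A.3 Finite precision

Each of the following changes costs at most a further factor $1+O(\varepsilon)$.

- Replace $Q$ in the computations by a rational quadratic form within a factor $1+\varepsilon$. Rational convex quadratic programs are solvable in polynomial time.
- In Lemma 3, round $X$ upwards by at most $\varepsilon/\kappa$ in each coordinate. This preserves $Y\ge x$ and increases $\|Y\|_Q$ by at most $\varepsilon$.
- Compute weights, radii and thresholds to relative precision $\varepsilon^3$.
- Round $\hat\mu$ within $2^{-i}/(K\kappa)$ in each coordinate, and skip the phase if the result is not regular. The correctness proof allows an arbitrary $\hat\mu$, and the rounding error is absorbed by a constant factor in $\beta_i$.
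- In step 3, accept if the statistic is at most $2\varepsilon\sqrt{\Lambda_i}$ and reject if it exceeds $3\varepsilon\sqrt{\Lambda_i}$. Either decision is allowed in between, once $1-2\varepsilon$ is replaced by $1-3\varepsilon$ in $\Lambda_i$.

Polynomially many digits suffice throughout, which completes the proof of Theorem 1. ∎

## B Proof of Lemma 4: Large cores exist

For $J\subseteq[d]$ and $x$ with $\langle g_j,x\rangle>0$ for all $j\in J$, put

$$a_j=\frac{g_j}{\langle g_j,x\rangle},\qquad H_J(x)=I+\sum_{j\in J}a_ja_j^\top,\qquad V_J(x)=\tfrac12\|x\|^2+\tfrac12\log\det H_J(x).$$

The domain is nonempty because the $g_j$ are linearly independent. The function $V_J$ tends to infinity at its boundary and at infinity, so it attains a minimum $v(J)$. With $\sigma_j=a_j^\top H_J(x)^{-1}a_j$, its gradient is

$$\nabla V_J(x)=x-\sum_{j\in J}\sigma_ja_j.$$

**A convexity inequality.** By the Cauchy–Binet formula, $u\mapsto\log\det(I+\sum_je^{u_j}a_ja_j^\top)$ is the logarithm of a nonnegative combination of exponentials of linear forms. It is therefore convex, and its gradient at $0$ is $(\sigma_j)$. Let $x+z$ lie in the domain, and put $t_j=\langle a_j,z\rangle$ and $\psi(t)=t-\log(1+t)\ge0$. Taking $u_j=-2\log(1+t_j)$ gives

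$$V_J(x+z)\ge V_J(x)+\langle\nabla V_J(x),z\rangle+\tfrac12\|z\|^2+\sum_{j\in J}\sigma_j\psi(t_j).\tag{3}$$

Choose $J$ maximizing $v(J)-\theta|J|$. Let $x$ minimize $V_J$, and put $H=H_J(x)$ and $s_j=\langle g_j,x\rangle$. Then $x=\sum_j\sigma_ja_j$ and $\langle a_j,x\rangle=1$.

**Step 1: every $\sigma_j$ is at least $\theta$.** Suppose that the smallest of them, $\sigma=\sigma_i$, is below $\theta$. Put $J'=J\setminus\{i\}$, $y=H^{-1}a_i$ and $c_j=\langle a_j,y\rangle$. The identity $Hy=a_i$ and its inner product with $y$ give

$$(1-\sigma)a_i=y+\sum_{j\in J'}c_ja_j,\qquad\|y\|^2+\sum_{j\in J'}c_j^2=\sigma(1-\sigma)\le\sigma.$$

By the rank-one update formulas, $V_{J'}(x)=V_J(x)+\frac12\log(1-\sigma)$, and deleting $i$ changes $\sigma_j$ to $\sigma_j+c_j^2/(1-\sigma)\ge\sigma_j$. Therefore

$$\nabla V_{J'}(x)=\sigma a_i-\sum_{j\in J'}\frac{c_j^2}{1-\sigma}a_j=\frac\sigma{1-\sigma}y+\sum_{j\in J'}b_ja_j,\qquad b_j=\frac{c_j(\sigma-c_j)}{1-\sigma}.$$

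Both $|c_j|$ and $\sigma$ are at most $\sqrt{\sigma\sigma_j}$, by Cauchy–Schwarz and the minimality of $\sigma$. Hence

$$|b_j|\le3|c_j|\sqrt{\sigma\sigma_j}\le\sigma_j/2.$$

For $|u|\le1/2$ we have $\inf_t\{ut+\psi(t)\}=-\psi(u)\ge-u^2$. It follows that

$$b_jt_j+\sigma_j\psi(t_j)\ge-b_j^2/\sigma_j\ge-9\sigma c_j^2.$$

Completing the square also gives $\frac\sigma{1-\sigma}\langle y,z\rangle+\frac12\|z\|^2\ge-9\sigma\|y\|^2$. Applying (3) to $J'$, we get

$$v(J')\ge v(J)+\tfrac12\log(1-\sigma)-9\sigma^2>v(J)-\theta.$$

This contradicts the choice of $J$.

**Step 2: $\langle g_l,x\rangle\ge\|g_l\|_{H^{-1}}$ for every $l\in[d]$.** For $l\in J$, this is the inequality $\sigma_l\le1$. For $l\notin J$, let $x+z$ minimize $V_{J\cup\{l\}}$, and put $\tilde H=H_J(x+z)$. The choice of $J$ gives

$$\big[V_J(x+z)-v(J)\big]+\frac12\log\Big(1+\frac{\|g_l\|^2_{\tilde H^{-1}}}{\langle g_l,x+z\rangle^2}\Big)\le\theta.$$

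Both terms are nonnegative, so each is at most $\theta$.

For the first term, (3) and Step 1 give $\|z\|^2\le2\theta$ and $\sum_j\psi(t_j)\le1$. Thus every $t_j$ lies in $(-0.9,3)$, where $\psi(t)\ge t^2/6$. Hence

$$\|z\|_H^2=\|z\|^2+\sum_jt_j^2\le9,\qquad\tilde H\preceq100H.$$

The second term then gives

$$\langle g_l,x+z\rangle\ge\frac{\|g_l\|_{H^{-1}}}{10\sqrt{e^{2\theta}-1}}\ge5\|g_l\|_{H^{-1}}.$$

Since $|\langle g_l,z\rangle|\le3\|g_l\|_{H^{-1}}$, the claim follows. In particular $x\ne0$, so $J$ is nonempty. By Step 1, it is a core.

**Step 3: the core is large.** Let $r=|J|$ and $\pi=\mathcal N(\sqrt{2\log(2d)}\,x,\,H^{-1})$. By Step 2 and a union bound, the cone $\{z:Gz\ge0\}$ has $\pi$-probability at least $1/2$. Its standard Gaussian measure is $q$. By data processing and $H\succeq I$,

$$\frac h2-\log2\le\mathrm{KL}\big(\pi,\mathcal N(0,I)\big)\le\|x\|^2\log(2d)+\frac12\log\det H.$$

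By (2) and Hadamard's inequality, $\|x\|^2\le r$ and

$$\log\det H\le\sum_{j\in J}\log(1+s_j^{-2})\le r\log(1+\kappa/\theta^2).$$

Since $\kappa\ge2d$, we conclude that $h\le C_0\,r\log\kappa$. ∎
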